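# Strong convergence of the Proximal Point Algorithm in uniformly convex Banach spaces under regularity at a single zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be an accretive operator in a uniformly convex Banach space which satisfies the range condition on a convex set. We show that if $A$ has a modulus of regularity on one ball, however small, around one of its zeros, then the proximal point algorithm with step sizes bounded away from $0$ converges strongly from every starting point in that set. We give explicit bounds on fluctuations and metastability, and recover Kohlenbach's rate of convergence when the ball contains the starting point. In $L^s[0,1]$, $1<s<\infty$, the part of the fluctuation bound that does not involve the modulus of regularity has the optimal order. The convergence statement extends to reflexive locally uniformly convex spaces but fails in a renorming of $\ell^2$. For maximal monotone operators in Hilbert spaces we determine the weakest condition on the approximate zeros which guarantees strong convergence.

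**Keywords:** Accretive operators, proximal point algorithm, moduli of regularity, strong convergence, fluctuations, metastability.

**Mathematics Subject Classification (2020):** 47H06, 47H05, 47J25, 46B20

## 1 Introduction

The Proximal Point Algorithm (PPA) for a maximal monotone operator with a zero converges weakly in Hilbert space ([19]), but not always strongly ([9]). Classical sufficient conditions for strong convergence include compactness, the convergence condition of [16], and the existence of an interior point of the zero set (see [2, Chapter 5], and [1] for relative interiors). Another such condition is regularity, which says that approximate zeros are close to zeros. In [3, 13] it is imposed on a bounded set containing the whole iteration. Kohlenbach [12, Theorem 8] obtains a rate of convergence in uniformly convex Banach spaces from a modulus of regularity on a ball $\overline B(p,b)$, where $p$ is a zero and $b\ge\|x_0-p\|$. Regularity near a single zero, such as metric subregularity, has been used for local convergence ([15]).

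We prove that regularity near a single zero already gives global strong convergence, for step sizes bounded away from $0$. In Kohlenbach's theorem, $\overline B(p,b)$ can be replaced by $\overline B(p,r)$ for any $r>0$ (Theorem 6). The iteration need not ever enter this ball, and nothing is assumed near its limit. For $r<b$ we require the range condition on a convex set, which is automatic for $m$-accretive operators and cannot be omitted. The quantitative conclusion is a rate of convergence with an explicitly bounded number of restarts, together with a bound on the number of $\varepsilon$-fluctuations (see [14] for these notions). For $r=b$ there is no restart, and we recover [12, Theorem 8]. In general restarts are unavoidable: in $L^s[0,1]$, for $b\ge12r$ and small $\varepsilon$, our bound on their number is attained up to a constant factor (Theorem 9).

We then examine how far the hypotheses can be weakened. Strong convergence persists in reflexive spaces with a local form of uniform convexity (Theorem 10), but not in $\mathbb R\oplus_1\ell^2$ (Remark 14). For $m$-accretive operators in uniformly convex and uniformly smooth spaces, regularity is only needed in directions orthogonal to the zero set (Theorem 12). In Hilbert spaces this condition is necessary and sufficient for strong convergence of the PPA for all maximal monotone operators with the given approximate zeros (Theorem 13).

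The main tool is to restart the algorithm from a point of the segment $[p,x_n]$. Such restarts, and the almost affine behavior of nonexpansive maps which controls them, were used by Bruck [5] and Reich [17] to prove weak convergence. Here they carry strong convergence from a small ball to the whole domain.

## 2 Main Results

Let $X$ be a real Banach space, with closed balls $\overline B(p,r)$, and let $A\subseteq X\times X$ be accretive. By Kato's lemma, the definition through the duality mapping is equivalent to
$$\|x-y\|\le\|x-y+\lambda(u-v)\|\qquad\big((x,u),(y,v)\in A,\ \lambda>0\big).\tag{1}$$
Throughout we assume that $Z:=zer\,A\ne\emptyset$ and that $C$ is a **convex** set with
$$\overline{D(A)}\subseteq C\subseteq R(I+\lambda A)\quad\text{for all }\lambda>0.$$
If $A$ is $m$-accretive we take $C=X$. The resolvents $J_{\lambda A}=(I+\lambda A)^{-1}$ are nonexpansive self-maps of $C$ with fixed point set $Z$. Put $F(x):=\operatorname{dist}(0,Ax)$, with $F=\infty$ outside $D(A)$. For $x\in C$ one has
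$$\lambda F(J_{\lambda A}x)\le\|x-J_{\lambda A}x\|\le\lambda F(x).\tag{2}$$
The PPA is the iteration
$$(*)\quad x_{n+1}:=J_{\gamma_nA}x_n,\qquad x_0\in C,\quad\gamma_n\ge\gamma>0.$$
It is Fejér monotone, i.e. $(\|x_n-z\|)$ is nonincreasing for each $z\in Z$.

When $X$ is uniformly convex, $\eta:(0,2]\to(0,1]$ denotes a modulus of convexity: $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\theta$ imply $\|\frac12(x+y)\|\le1-\eta(\theta)$. We use it in the form
$$\|x\|,\|y\|\le s\le c\ \wedge\ \|x-y\|\ge\theta c\ \to\ \left\|\tfrac12(x+y)\right\|\le s-c\,\eta(\theta).\tag{3}$$
To see (3), write $x+y=\|x+y\|e$ with $\|e\|=1$, and apply the definition to $(x+(c-s)e)/c$ and $(y+(c-s)e)/c$.

The first proposition is a quantitative form of the strong nonexpansiveness of resolvents ([6]).

**Proposition 1.** *Let $X$ be uniformly convex, $p\in Z$, $r,\lambda>0$, $\theta\in(0,2]$ and $x\in C\cap\overline B(p,r)$. Then*
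$$\|x-p\|-\|J_{\lambda A}x-p\|<r\eta(\theta)\ \to\ \|x-J_{\lambda A}x\|<\theta r.$$

**Proof:** Let $y:=J_{\lambda A}x$. Since $(x-y)/\lambda\in Ay$ and $0\in Ap$, (1) with $\lambda/2$ gives $\|y-p\|\le\|\frac12(x+y)-p\|$. Apply (3) to $x-p$ and $y-p$, with $s=\|x-p\|$ and $c=r$. □

The next proposition is a radial version of the lemma of Bruck [5].

**Proposition 2.** *Let $X$ be uniformly convex, $U:C\to C$ nonexpansive, $Up=p$, $r>0$ and $x\in C$. Put*
$$t:=\frac r{\max\{r,\|x-p\|\}},\qquad y:=p+t(x-p),\qquad\Delta:=\|x-p\|-\|Ux-p\|.$$

*(i) $\|y-p\|-\|Uy-p\|\le\Delta$.*

*(ii) If $\theta\in(0,2]$ and $\Delta<r\eta(\theta)$, then $\|(Uy-p)-t(Ux-p)\|<\theta r$.*

**Proof:** We may assume $p=0$ and $t<1$, so that $\|y\|=r$. Choose $f\in X^*$ with $\|f\|=1$ and $f(Ux)=\|Ux\|$. Then
$$f(Uy)\ge\|Ux\|-\|x-y\|=r-\Delta,$$
which proves (i). Also $f(tUx)=r-t\Delta\ge r-\Delta$. Thus $Uy$ and $tUx$ lie in $\overline B(0,r)$, and their midpoint has norm at least $r-\Delta$. Now (3) gives (ii). □

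The following fact is known for uniformly convex $X$ ([12, Corollary 4]). Since we also need it in other spaces, we include a proof. It follows Reich and Shafrir [18] and uses an inequality of Kobayashi [11].

**Proposition 3.** *In any Banach space, $F(x_n)\to0$. If $(x_n)$ has a convergent subsequence, then it converges to a zero of $A$.*

**Proof:** Let $u_n:=(x_n-x_{n+1})/\gamma_n\in Ax_{n+1}$. By (1),
$$\gamma_{n+1}\|u_{n+1}\|\le\|x_{n+1}-x_{n+2}+\gamma_{n+1}(u_n-u_{n+1})\|=\gamma_{n+1}\|u_n\|.$$
So $\|u_n\|$ decreases to some $\ell$. Suppose $\ell>0$. Then $(\gamma_n)$ is bounded, because $(x_n)$ is. Put
$$e_{m,n}:=\ell\sum_{i=m}^{n-1}\gamma_i-\|x_m-x_n\|.$$
We have $e_{m,m}=0$ and $e_{m,m+1}\to0$. The triangle inequality gives $\liminf_m e_{m,m+k}\ge0$ for each $k$. For $m<n$, (1) with $\lambda=\gamma_m\gamma_n/(\gamma_m+\gamma_n)$ yields
$$(\gamma_m+\gamma_n)\|x_{m+1}-x_{n+1}\|\le\gamma_n\|x_m-x_{n+1}\|+\gamma_m\|x_{m+1}-x_n\|.$$
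The corresponding sums of step sizes satisfy this relation with equality. Hence
$$\gamma_ne_{m,n+1}\le(\gamma_m+\gamma_n)e_{m+1,n+1}-\gamma_me_{m+1,n}.$$
By induction on $k$ we get $\lim_me_{m,m+k}=0$. So $\liminf_m\|x_m-x_{m+k}\|\ge k\gamma\ell$ for all $k$, which contradicts boundedness. Therefore $F(x_{n+1})\le\|u_n\|\to0$.

A cluster point of $(x_n)$ lies in $\overline{D(A)}$ and is fixed by $J_A$, by (2). Fejér monotonicity finishes the proof. □

**Definition 4** (cf. [13])**.** *Let $p\in Z$ and $r>0$. A function $\phi:(0,\infty)\to(0,\infty)$ is a modulus of regularity for $A$ on $\overline B(p,r)$ if*
$$\forall\sigma>0\,\forall x\in\overline B(p,r)\ \big(F(x)<\phi(\sigma)\to\operatorname{dist}(x,Z)<\sigma\big).$$
*We call $p$ a regular zero if such a modulus exists for some $r>0$.*

Inside the ball we argue as in [12, 13].

**Lemma 5.** *Let $X$ be uniformly convex, $\phi$ as in Definition 4 and $\sigma>0$. Let $y_n\in C\cap\overline B(p,r)$ and $y_{k+1}:=J_{\gamma_kA}y_k$ for $k\ge n$.*

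*(i) If $\|y_k-y_{k+1}\|<\gamma\phi(\sigma)$, then $\|y_i-y_j\|<2\sigma$ for all $i,j>k$.*

*(ii) With $\beta:=\min\{2,\gamma\phi(\sigma)/r\}$, we have $\|y_i-y_j\|<2\sigma$ for all $i,j\ge n+\lfloor1/\eta(\beta)\rfloor+1$.*

**Proof:** (i) We have $y_{k+1}\in\overline B(p,r)$, and $F(y_{k+1})<\phi(\sigma)$ by (2). So $\|y_{k+1}-z\|<\sigma$ for some $z\in Z$, and then $\|y_i-z\|<\sigma$ for all $i>k$.

(ii) The nonnegative numbers $\|y_k-p\|-\|y_{k+1}-p\|$ have sum at most $r$. So one of them with $k\le n+\lfloor1/\eta(\beta)\rfloor$ is less than $r\eta(\beta)$. Apply Proposition 1 and (i). □

A sequence $(x_n)$ has *at most $M$ $\varepsilon$-fluctuations* if $k\le M$ whenever $i_1<j_1\le\dots\le i_k<j_k$ and $\|x_{i_l}-x_{j_l}\|\ge\varepsilon$ for all $l\le k$.

**Theorem 6.** *Let $X$ be uniformly convex, $p\in Z$ and $0<r\le b$. Let $\phi$ be a modulus of regularity for $A$ on $\overline B(p,r)$, and let $(x_n)$ be given by $(*)$ with $\|x_0-p\|\le b$. Then $(x_n)$ converges strongly to a zero of $A$. More precisely, for $\varepsilon\in(0,2b]$ put*
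$$\theta:=\frac{\varepsilon}{4b},\qquad\beta:=\min\left\{2,\frac{\gamma\phi(\theta r)}r\right\},\qquad\tau:=\min\{\theta,\beta\},$$
$$N:=\left\lfloor\frac1{\eta(\beta)}\right\rfloor+1,\qquad P:=\left\lceil\frac{b-r}{r\,\eta(\theta)}\right\rceil.$$

*(i) For all $n<m$,*
$$\|x_n-x_m\|\ge\varepsilon\ \to\ \|x_n-p\|-\|x_m-p\|\ge r\eta(\tau).$$
*In particular, $(x_n)$ has at most $b/(r\eta(\tau))$ $\varepsilon$-fluctuations.*

*(ii) There are $K\le P$ and $0=n_0<\dots<n_K<n_{K+1}=\infty$ such that*
$$\forall k\le K\ \forall i,j\in[n_k+N,n_{k+1})\ \ (\|x_i-x_j\|<\varepsilon).$$

*(iii) For $g:\mathbb N\to\mathbb N$ let $\tilde g(n):=N+\max_{i\le n}(i+g(i))$. Then its $P$-th iterate gives a rate of metastability:*
$$\exists n\le\tilde g^{(P)}(N)\ \forall i,j\in[n,n+g(n)]\ \ (\|x_i-x_j\|<\varepsilon).$$

**Proof:** After a translation, $p=0$. By the *restart at $n$* we mean the sequence
$$y_n:=tx_n,\qquad y_{k+1}:=J_{\gamma_kA}y_k\quad(k\ge n),\qquad t:=\frac r{\max\{r,\|x_n\|\}}\ge\frac rb.$$
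It is defined because $C$ is convex. Lemma 5 applies to it. So does Proposition 2, with $x=x_n$ and $U=J_{\gamma_{m-1}A}\cdots J_{\gamma_nA}$, for which $Ux_n=x_m$ and $Uy_n=y_m$.

(i) Suppose that $\|x_n\|-\|x_m\|<r\eta(\tau)$, and restart at $n$. Proposition 2 gives $\|y_m-tx_m\|<\tau r$ and
$$\|y_n\|-\|y_{n+1}\|\le\|y_n\|-\|y_m\|<r\eta(\tau).$$
By Proposition 1, $\|y_n-y_{n+1}\|<\tau r\le\gamma\phi(\theta r)$. Lemma 5(i) then gives $\|y_{n+1}-y_m\|<2\theta r$. Altogether
$$t\|x_n-x_m\|\le\|y_n-y_{n+1}\|+\|y_{n+1}-y_m\|+\|y_m-tx_m\|<4\theta r,$$
and so $\|x_n-x_m\|<4\theta b=\varepsilon$.

The fluctuation bound follows because $(\|x_n\|)$ is nonincreasing in $[0,b]$. Hence $(x_n)$ is Cauchy, and its limit is a zero by Proposition 3.

(ii) Let $n_k<\infty$ be given. If $\|x_{n_k}\|\le r$, put $n_{k+1}:=\infty$. Otherwise let $n_{k+1}$ be the least $m>n_k$ with $\|x_{n_k}\|-\|x_m\|\ge r\eta(\theta)$, or $\infty$ if there is none. If $k\ge1$ and $n_k<\infty$, then
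$$r<\|x_{n_{k-1}}\|\le b-(k-1)r\eta(\theta),$$
so $k\le P$.

Now restart at $n_k$ and let $i,j\in[n_k+N,n_{k+1})$. Both $\|y_i-tx_i\|$ and $\|y_j-tx_j\|$ are less than $\theta r$. This is trivial if $t=1$, and follows from Proposition 2(ii) otherwise. Lemma 5(ii) gives $\|y_i-y_j\|<2\theta r$. Thus $\|x_i-x_j\|<4\theta r/t\le\varepsilon$.

(iii) Put $m_k:=n_k+N$, and let $k\le K$ be least with $m_k+g(m_k)<n_{k+1}$. For $l<k$ we have $m_{l+1}\le\tilde g(m_l)$. Since $\tilde g$ is nondecreasing and $\tilde g(n)\ge n$, it follows that $m_k\le\tilde g^{(P)}(N)$. By (ii), $n:=m_k$ is as required. □

**Remark 7.** (a) For $r=b$ we have $P=0$ and $t=1$. The convexity of $C$ is then not used, and $x_0\in R(I+\gamma_0A)$ suffices. In the nontrivial case $\beta':=\gamma\phi(\varepsilon/2)/b\le2$, Lemma 5(ii) gives the rate of convergence $\lfloor1/\eta(\beta')\rfloor+1$. The rate in [12, Theorem 8] for a general modulus $\eta$ is the larger number $\lceil4/(\beta'\eta(\beta'))\rceil+2$.

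(b) The hypothesis of Theorem 6 is strictly weaker than regularity on $\overline B(p,b)$. In $\ell^2$, let $A$ be the sum of the normal cone operator of the positive cone and the map $(\xi_k)\mapsto((\xi_k-1)_+/k)_{k\ge1}$. Then $Z=\{\xi\in\ell^2:0\le\xi_k\le1\text{ for all }k\}$. As $D(A)\cap\overline B(0,1)\subseteq Z$, every $\phi$ is a modulus on $\overline B(0,1)$. For $z\in Z$ and $c>1$, however,
$$F(z+ce_k)\le c/k,\qquad\operatorname{dist}(z+ce_k,Z)\ge c-1.$$
So $A$ has no modulus on any ball of radius greater than $1$ around any zero.

(c) In the same example, $x_0=2e_k$ and $\gamma_n=\gamma$ give $x_n=(1+(1+\gamma/k)^{-n})e_k$. Since $k$ is arbitrary, there is in general no rate of convergence depending only on $\varepsilon,b,r,\gamma,\eta,\phi$.

Metric subregularity at one zero gives a global variation inequality.

**Corollary 8.** *Let $X$ have a modulus of convexity $\eta(\theta)=c\theta^q$. Suppose that $\operatorname{dist}(x,Z)\le\kappa F(x)$ on $\overline B(p,r)$, where $p\in Z$ and $\kappa,r>0$, and let $b\ge\max\{r,\|x_0-p\|\}$. Then for all $i_0<i_1<\dots$,*
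$$\sum_k\|x_{i_k}-x_{i_{k+1}}\|^q\le\frac b{cr}\,\big(4b\max\{1,\kappa/\gamma\}\big)^q.$$

**Proof:** For $\phi(\sigma)=\sigma/\kappa$ we have $\tau=\theta\min\{1,\gamma/\kappa\}$. Apply Theorem 6(i) with $\varepsilon=\|x_{i_k}-x_{i_{k+1}}\|$ whenever this is nonzero, and sum over $k$. □

The space $L^s[0,1]$, $1<s<\infty$, has a modulus $c_s\theta^q$ with $q=\max\{2,s\}$. In this space $P=O\big(\frac br(\frac b\varepsilon)^q\big)$, and the same estimate holds for the fluctuation bound if $\gamma\phi(\sigma)\ge\sigma$ for all $\sigma$. This order cannot be lowered.

**Theorem 9.** *Let $X=L^s[0,1]$, $1<s<\infty$, $q:=\max\{2,s\}$ and $M:=120(q+1)$. Let $\gamma,\varepsilon,r>0$ and $b\ge12r$, with $(M\varepsilon/b)^q\le r/b$. Put*
$$T:=\frac b{12r}\left(\frac b{M\varepsilon}\right)^q.$$
*For each integer $k\ge2T$ there are an accretive operator $A$ with compact convex domain $C\subseteq\bigcap_{\lambda>0}R(I+\lambda A)$ and a point $x_0\in C\cap\overline B(0,b)$ such that:*

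*(i) $0\in C\cap\overline B(0,r)\subseteq Z$, so that every $\phi$ is a modulus of regularity on $\overline B(0,r)$;*

*(ii) for $\gamma_n=\gamma$, we have $\|x_{jk}-x_{(j+1)k}\|\ge\varepsilon$ whenever $j\in\mathbb N$ and $j+1\le T$.*

*Thus $(x_n)$ has $\lfloor T\rfloor$ consecutive $\varepsilon$-fluctuations, and every decomposition as in Theorem 6(ii) with $N\le k$ has $K+1\ge T/2$.*

**Proof:** By scaling, let $r=1$. We work in $E:=\mathbb R\times\mathbb C$ with the norm $(|h|^q+|w|^q)^{1/q}$, which embeds linearly and isometrically into $X$. For $s\ge2$, use suitable multiples of $h$ on $[0,\frac12]$ and of $\operatorname{Re}(we^{4\pi it})$ on $(\frac12,1]$. For $s<2$, use three independent Gaussian variables.

Put $\alpha:=20\varepsilon/b$ and $\nu:=(6(q+1)\alpha)^q$. Then $\alpha^q\le\nu\le1/b$ and $T=b/(12\nu)\ge12$. On $[0,b]$ define
$$\psi(h):=(1-|h-2|)_+^q,\qquad\chi(h):=\frac{q+1}2\int_0^h\psi.$$
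Thus $\chi=0$ on $[0,1]$ and $\chi=1$ on $[3,b]$. Define further
$$a(h):=\nu\min\{(h-1)_+,2\}+\frac\nu b(h-3)_+,\qquad d(h):=\frac{3\nu\chi(h)}h\quad(d(0):=0),$$
$$c:=\nu(1-\chi),\qquad m:=\psi+d+i\chi.$$
The map $Qw:=(1-\alpha/|w|)_+w$, with $Q0:=0$, is the identity minus the projection onto a disc. So it is monotone and nonexpansive. Let
$$C:=\{(h,w):0\le h\le b,\ |w|\le\alpha h\},\qquad A_0(h,w):=\big(a(h),\ m(h)w+c(h)Qw\big),$$
and let $A:=A_0/(k\gamma)$, with domain $C$. It vanishes where $h\le1$, which gives (i).

*Accretivity.* We first check that, for $h\in(0,b)\setminus\{1,2,3\}$,
$$\alpha h(|m'|+|c'|)\le(a')^{1/q}(\operatorname{Re}m)^{1-1/q}.\tag{4}$$
On $(0,1)$ the left side is $0$. On $(1,3)$ we have $\psi,d,4\nu\le1$, so
$$|m'|+|c'|\le q\psi^{1-1/q}+(1+4\nu)\chi'+d\le(2q+2)(\psi+d)^{1-1/q}.$$
Here (4) follows from $3\alpha(2q+2)=\nu^{1/q}$. On $(3,b)$ we have $d\le\nu$, and the left side is $\alpha d\le(\nu/b)^{1/q}d^{1-1/q}$. This proves (4).

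Take two points of $C$ with difference $(l,v)\ne0$. The duality mapping at $(l,v)$ is a positive multiple of
$$f(l',v'):=|l|^{q-2}ll'+|v|^{q-2}\operatorname{Re}(\bar vv').$$
Along the segment joining the two points, $f\circ A_0$ is Lipschitz. Its derivative in the direction $(l,v)$ is almost everywhere at least
$$a'|l|^q+(\operatorname{Re}m)|v|^q-\alpha h(|m'|+|c'|)\,|l|\,|v|^{q-1},$$
where only the middle term occurs if $l=0$. This is nonnegative by (4) and Young's inequality. So $A_0$ is accretive.

*Range condition.* Let $(h_0,w_0)\in C$ and $\lambda>0$. Choose $h\in[0,h_0]$ with $h+\lambda a(h)=h_0$. The map $w\mapsto m(h)w+c(h)Qw$ is continuous and monotone on $\mathbb C$. By Minty's theorem there is a $w$ with $w+\lambda(m(h)w+c(h)Qw)=w_0$. Note that
$$hd+c\,(h-1)_+=3\nu\chi+(1-\chi)\nu(h-1)_+\ge a.$$
If $|w|>\alpha h$, we would therefore get
$$|w_0|\ge(1+\lambda d)|w|+\lambda c\,(|w|-\alpha)_+>\alpha(h+\lambda a(h))=\alpha h_0,$$
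which is false. Hence $(h,w)\in C$.

*The iteration.* Let $x_0:=(b/2,\alpha b/2)$ and write $x_n=(h_n,w_n)$. Since $a\le3\nu$, we have $h_n\ge b/4\ge3$ for $n\le kT$. For $n+1\le kT$ it follows that
$$w_{n+1}=w_n/\zeta_n,\qquad\zeta_n:=1+\frac{d(h_{n+1})+i}k,\qquad0\le d(h_{n+1})\le\frac1T.$$
We have $|\zeta_n|\le\exp\big(\frac1{kT}+\frac1{2k^2}\big)$ and $\arg\zeta_n\in[\frac1{2k},\frac1k]$. So $|w_n|\ge e^{-5/4}|w_0|\ge\alpha b/8$ for $n\le kT$. For $j+1\le T$, the angle between $w_{jk}$ and $w_{(j+1)k}$ lies in $[\frac12,1]$. Their distance is thus at least $\frac{\alpha b}8\sin\frac12\ge\frac{\alpha b}{20}=\varepsilon$, proving (ii).

Finally, if $N\le k$, then by (ii) an interval $[n_l,n_{l+1})$ as in Theorem 6(ii) contains at most two of the indices $jk$, $0\le j\le T$. □

For convergence alone, a local form of uniform convexity is enough. A space is *compactly locally uniformly convex* if $\|u\|=\|v_n\|=1$ and $\|u+v_n\|\to2$ imply that $(v_n)$ has a convergent subsequence. All locally uniformly convex spaces and all finite dimensional spaces have this property.

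**Theorem 10.** *Let $X$ be reflexive and compactly locally uniformly convex. If $A$ has a regular zero, then every sequence given by $(*)$ converges strongly to a zero of $A$.*

**Proof:** Let $0$ be the regular zero, with modulus $\phi$ on $\overline B(0,r)$, and let $R:=\lim\|x_n\|$. We may assume $R>0$ and, after shrinking the ball, $r<R$. For $\sigma>0$ consider the bounded closed convex set
$$D_\sigma:=\{z\in X:\|z\|\le r+\sigma,\ \limsup_m\|x_m-z\|\le R-r+2\sigma\}.$$
Fix $\lambda>2r/\phi(\sigma)$ and put $w_n:=J_{\lambda A}(rx_n/\|x_n\|)$. Then $\|w_n\|\le r$ and $F(w_n)\le2r/\lambda<\phi(\sigma)$. So $\|w_n-z_n\|<\sigma$ for some $z_n\in Z$. By (2) and Proposition 3,
$$\|x_n-w_n\|\le\lambda F(x_n)+\|x_n\|-r\to R-r.$$
Fejér monotonicity now shows that $z_n\in D_\sigma$ for large $n$.

By reflexivity, the nested nonempty sets $D_\sigma$ have a common point $z$. It satisfies $\|z\|\le r$ and $\limsup\|x_m-z\|\le R-r$. Choose $f_m\in X^*$ of norm $1$ with $f_m(x_m)=\|x_m\|$. From $f_m(z)\ge\|x_m\|-\|x_m-z\|$ we get $f_m(z)\to r$. Hence $\|z\|=r$ and
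$$\left\|\frac zr+\frac{x_m}{\|x_m\|}\right\|\to2.$$
So $(x_m)$ has a convergent subsequence, and Proposition 3 applies. □

In smooth spaces one can instead weaken the assumption on $A$. Let $X$ be uniformly convex and uniformly smooth. The normalized duality mapping $j$ is then the derivative of $\Phi:=\frac12\|\cdot\|^2$, and it is uniformly continuous on bounded sets. For $m$-accretive $A$ the set $Z$ is closed and convex. For $z\in Z$ write $Z_z:=(Z-z)\cap\overline B(0,1)$.

**Definition 11.** *$A$ is transversally regular if, for every $z\in Z$ and every bounded sequence $(y_n)$, the conditions*
$$F(y_n)\to0\quad\text{and}\quad\sup_{w\in Z_z}|\langle w,j(y_n-z)\rangle|\to0\tag{5}$$
*imply $y_n\to z$.*

By convexity, the second condition in (5) means that $j(y_n-z)\to0$ uniformly on every bounded subset of $Z-z$.

**Theorem 12.** *Let $X$ be uniformly convex and uniformly smooth, and let $A$ be $m$-accretive with $Z\ne\emptyset$.*

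*(i) If $A$ has a regular zero, then $A$ is transversally regular.*

*(ii) If $A$ is transversally regular, then every sequence given by $(*)$ converges strongly to a zero of $A$.*

**Proof:** (i) Let $A$ have a modulus on $\overline B(p,r)$, and let $(y_n)$ be bounded and satisfy (5). Put
$$t_n:=r/\max\{r,\|y_n-p\|\},\qquad\tilde y_n:=p+t_n(y_n-p).$$
Since $y_n-J_Ay_n\to0$, Proposition 2(ii) with $U=J_A$ gives $\tilde y_n-J_A\tilde y_n\to0$. The points $J_A\tilde y_n$ lie in $\overline B(p,r)$ and satisfy $F(J_A\tilde y_n)\to0$. So $\operatorname{dist}(\tilde y_n,Z)\to0$. By (5),
$$t_n\|y_n-z\|^2=\langle\tilde y_n-z,j(y_n-z)\rangle-(1-t_n)\langle p-z,j(y_n-z)\rangle\to0.$$
As $\inf t_n>0$, we get $y_n\to z$.

(ii) In a uniformly convex Banach space, $y\mapsto\limsup\|x_n-y\|$ has a unique minimizer $z$ on $X$ ([7]). Since $x_n-J_Ax_n\to0$, the point $J_Az$ is also a minimizer, so $z\in Z$. We may assume $z=0$. By Proposition 3 it remains to verify the second condition in (5) for $(x_n)$.

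For each $\sigma>0$, uniform smoothness provides an $s\in(0,1]$ with
$$0\le\Phi(x_n-sw)-\Phi(x_n)+s\langle w,j(x_n)\rangle\le s\sigma\qquad(n\in\mathbb N,\ \|w\|\le1).\tag{6}$$
Minimality gives $\limsup\Phi(x_n-sw)\ge\lim\Phi(x_n)$, hence $\liminf\langle w,j(x_n)\rangle\le\sigma$. Since $\sigma$ is arbitrary and $w$ can be replaced by $-w$,
$$\liminf_n\langle w,j(x_n)\rangle\le0\le\limsup_n\langle w,j(x_n)\rangle.\tag{7}$$

Fix $\sigma$ and $s$, and choose $k_0$ with $\Phi(x_{k_0})-\lim\Phi(x_n)\le s\sigma$. For $w\in Z_0$ we have $sw\in Z$, so $\Phi(x_n-sw)$ is nonincreasing in $n$. With (6) this yields
$$\langle w,j(x_k)\rangle\le\langle w,j(x_n)\rangle+2\sigma\qquad(w\in Z_0,\ k_0\le k\le n).\tag{8}$$
By (7) and (8), $\langle w,j(x_k)\rangle\le2\sigma$ for all $w\in Z_0$ and $k\ge k_0$.

Suppose that for infinitely many $n$ there is a $w_n\in Z_0$ with $\langle w_n,j(x_n)\rangle\le-3\sigma$. By (8), a weak cluster point $w$ of these $w_n$ satisfies $\langle w,j(x_k)\rangle\le-\sigma$ for all $k\ge k_0$. This contradicts (7). So $\sup_{w\in Z_0}|\langle w,j(x_n)\rangle|\le3\sigma$ for large $n$. □

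The converse of (i) fails: on $\ell^2$, the operator $(\xi_k)\mapsto((\xi_k)_+/k)$ is transversally regular and has no regular zero. The proof of (ii) uses $\gamma_n\ge\gamma$ only to obtain $F(x_n)\to0$. In Hilbert spaces this holds whenever $\sum\gamma_n^2=\infty$ ([4]), so there (ii) holds for all such step sizes.

Call two maximal monotone operators $A,B$ *equivalent* if, for all bounded sequences $(y_n)$,
$$\operatorname{dist}(0,Ay_n)\to0\iff\operatorname{dist}(0,By_n)\to0.$$
Equivalent operators have the same zeros. Transversal regularity depends only on the equivalence class, as does the existence of a modulus of regularity on a given ball. The next theorem shows that, in Hilbert spaces, transversal regularity is the weakest such hypothesis which ensures strong convergence. Its proof uses a spiral through orthogonal directions, as in the counterexamples [8, 10].

**Theorem 13.** *Let $X$ be a Hilbert space, let $A$ be maximal monotone with $Z\ne\emptyset$, and fix step sizes $\gamma_n\ge\gamma>0$. The following are equivalent:*

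*(a) $A$ is transversally regular.*

*(b) For every maximal monotone $B$ equivalent to $A$, the PPA for $B$ converges strongly from every starting point.*

*If (a) fails, then (b) fails for some $B=A+G$, where $G$ is nonexpansive and is the gradient of a convex function.*

**Proof:** Theorem 12(ii) shows that (a) implies (b). Suppose that (a) fails. After translating, scaling and passing to a subsequence, we have (5) with $z=0$ and $\|y_n\|\to2$. Each weak cluster point of $(y_n)$ is a zero and is orthogonal to $Z$, so $y_n\rightharpoonup0$. The Gram–Schmidt process, applied to a suitable subsequence, gives an orthonormal sequence $(e_k)$ with $2e_k-y_{n_k}\to0$. With $Q:=I-J_A$ we obtain
$$Q(2e_k)\to0,\qquad\sup_{w\in Z_0}|\langle w,e_k\rangle|\to0.\tag{9}$$

We need two consequences of (9). First, $Q$ is firmly nonexpansive, so each convex combination $x=\sum\alpha_iu_i$ satisfies
$$\sum\alpha_i\|Qx-Qu_i\|^2\le\sum\alpha_i\langle Qx-Qu_i,x-u_i\rangle=-\sum\alpha_i\langle Qu_i,x-u_i\rangle.$$
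Hence $Q\to0$ uniformly on $\operatorname{conv}\{0,2e_k,2e_l\}$ as $k,l\to\infty$. Second, the metric projection $\Pi$ onto $Z$ satisfies $\|\Pi w\|^2\le\langle w,\Pi w\rangle$, and $\Pi w\in Z_0$ if $\|w\|\le1$. Hence $\Pi\to0$ uniformly on the unit ball of $\operatorname{span}\{e_k,e_l\}$ as $k,l\to\infty$.

*The spiral.* List the vectors
$$\cos(l\pi/2^{k+1})\,e_k+\sin(l\pi/2^{k+1})\,e_{k+1}\qquad(k\ge1,\ 0\le l<2^k)$$
as $d_0,d_1,\dots$, in the lexicographic order of $(k,l)$. Put $\xi_0:=d_0$ and $\xi_{j+1}:=\langle\xi_j,d_{j+1}\rangle d_{j+1}$. Then
$$1\ge\|\xi_j\|\ge\ell:=\prod_{k\ge1}\big(\cos(\pi/2^{k+1})\big)^{2^k}>0.$$
If $d_j$ has index $(k,l)$, then $\xi_j-\xi_{j+1}=a_jw_j$, where $a_j>0$ and
$$w_j=\sin\vartheta\,e_k-\cos\vartheta\,e_{k+1},\qquad\vartheta=(l+1)\pi/2^{k+1}.$$
This formula shows that
$$\langle w_j,\xi_{j+1}\rangle=0,\qquad\langle w_j,\xi_i\rangle\le0\quad(i>j).\tag{10}$$

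*The parameters.* Let $c_j:=2^{-j}\ell/24$, $\mu_0:=\frac12$ and $m_0:=0$. Given $\mu_j$ and $m_j$, define $s^j_n$ for $n\ge m_j$ by
$$s^j_{m_j}:=a_j,\qquad s^j_{n+1}+\gamma_n\mu_j(s^j_{n+1}-c_j)_+=s^j_n.$$
Then $0\le s^j_n\le a_j$ and $(s^j_n-c_j)_+\to0$. Choose $m_{j+1}>m_j$ with $s^j_{m_{j+1}}\le2c_j$, and put
$$\delta_j:=c_j\Big/\sum_{m_j\le n<m_{j+1}}(1+\gamma_n),\qquad\mu_{j+1}:=\tfrac12\min\{\mu_j,\delta_j\}.$$
Thus $\delta_j\le c_j$, $\sum_j\mu_j\le1$ and $\sum_{i>j}\mu_i\le\delta_j$.

None of these numbers depends on the orthonormal sequence, and only finitely many $j$ belong to each $k$. By the two consequences of (9), we may therefore replace $(e_k)$ by a subsequence for which
$$\|\Pi w_j\|\le\delta_j,\qquad\|Qx\|\le\delta_j\quad\text{for all }j\text{ and all }x\in[\xi_j,\xi_{j+1}].\tag{11}$$

*The operator.* Put $v_j:=w_j-\Pi w_j$, so that $\|v_j\|\le1$. Define
$$Gx:=\sum_j\mu_j(\langle v_j,x\rangle-c_j)_+\,v_j,\qquad B:=A+G.$$
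The map $G$ is nonexpansive and is the gradient of the convex function $\frac12\sum_j\mu_j(\langle v_j,x\rangle-c_j)_+^2$. So $B$ is maximal monotone. For $y\in Z$ we have $\langle v_j,y\rangle\le\langle v_j,\Pi w_j\rangle\le c_j$, so $G$ vanishes on $Z$. Its series converges uniformly on bounded sets, so $G$ maps weakly convergent sequences to strongly convergent ones.

To see that $B$ is equivalent to $A$, let $(y'_n)$ be bounded and $u_n\in Ay'_n$. If $u_n\to0$, then all weak cluster points of $(y'_n)$ lie in $Z$, so $Gy'_n\to0$. Conversely, if $u_n+Gy'_n\to0$, then the Cauchy–Schwarz inequality and $0\in A0$ give
$$\|Gy'_n\|^2\le\langle Gy'_n,y'_n\rangle\le\langle u_n+Gy'_n,y'_n\rangle\to0,$$
so $u_n\to0$.

*The iteration.* Fix $j$, and put $\zeta_n:=\xi_{j+1}+s^j_nw_j\in[\xi_j,\xi_{j+1}]$ for $m_j\le n\le m_{j+1}$. For $n<m_{j+1}$ consider the series for $G\zeta_{n+1}$. The terms with index $i<j$ vanish, by (10) and (11). Those with $i>j$ have total norm at most $\delta_j$. The $j$-th term differs by at most $2\mu_j\delta_j\le\delta_j$ from
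$$\mu_j(s^j_{n+1}-c_j)_+w_j=(\zeta_n-\zeta_{n+1})/\gamma_n.$$
Let $x':=J_A\zeta_{n+1}$ and $u:=Q\zeta_{n+1}+Gx'\in Bx'$. By (11),
$$\|x'-\zeta_{n+1}\|\le\delta_j,\qquad\|u-(\zeta_n-\zeta_{n+1})/\gamma_n\|\le4\delta_j.$$
Since $x'=J_{\gamma_nB}(x'+\gamma_nu)$, it follows that
$$\|J_{\gamma_nB}\zeta_n-\zeta_{n+1}\|\le\|\zeta_n-x'-\gamma_nu\|+\delta_j\le4(1+\gamma_n)\delta_j.$$

Let $(x_n)$ be the PPA for $B$ with $x_0:=\xi_0$. We have $\zeta_{m_j}=\xi_j$ and $\|\zeta_{m_{j+1}}-\xi_{j+1}\|\le2c_j$. Summing the errors and using that the resolvents are nonexpansive, we get
$$\|x_{m_{j+1}}-\xi_{j+1}\|\le\|x_{m_j}-\xi_j\|+6c_j.$$
Hence $\|x_{m_j}-\xi_j\|\le\ell/2$ for all $j$. Infinitely many of the $\xi_j$ are pairwise orthogonal. The corresponding iterates have mutual distances at least $(\sqrt2-1)\ell$, so $(x_n)$ does not converge. □

**Remark 14.** Neither the convexity of $C$ nor the geometric assumption on $X$ can be dropped from Theorems 6 and 10. The operator $(\xi_k)\mapsto(\xi_k/k)$ on $\ell^2$ is not transversally regular. Theorem 13 therefore gives a $2$-Lipschitz gradient $B$ of a convex function, with $B0=0$, for which some PPA sequence does not converge strongly. By the Baillon–Haddad theorem (see [2]), $T_0:=I-B$ is nonexpansive.

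(a) In the Hilbert space $\mathbb R\times\ell^2$, define $A(0,y):=(0,By)$ and $A(1,0):=0$. This operator is monotone and satisfies $\overline{D(A)}\subseteq R(I+\lambda A)$ for all $\lambda>0$. The zero $(1,0)$ is regular, being isolated in $D(A)$. But on $\{0\}\times\ell^2$ the PPA for $A$ is that for $B$.

(b) Let $X=\mathbb R\times\ell^2$ with the norm $|h|+\|y\|$, which is equivalent to a Hilbert norm. Define
$$S(h,y):=\big((h-\|y\|)_+,\ (1-h_+/\|y\|)_+\,y\big),$$
where the second component is $0$ for $y=0$. For fixed $y$, at most one component varies with $h$ at a time, and it does so at unit speed. For fixed $h$, the map is nonexpansive on each of the sets $\|y\|\le h_+$ and $\|y\|\ge h_+$. Subdividing segments shows that it is nonexpansive in $y$ on all of $\ell^2$. Because the norm is a sum, $S$ is nonexpansive.

Hence $A:=I-(I\times T_0)\circ S$ is $m$-accretive. On $\overline B((1,0),1)$ we have $h\ge\|y\|$ and $A(h,y)=(\|y\|,y)$. So $\operatorname{dist}(\cdot,Z)\le\frac12F$ on this ball, and $(1,0)$ is a regular zero. Yet $A(0,y)=(0,By)$, so the PPA again fails to converge strongly from some starting point.
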